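\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\id{\mathrm{id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Accuracy limits of a discretized fixed-time system]{Exact Accuracy Limits of a Discretized Fixed-time Stable Dynamical System for Inverse Quasi-variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent{\bf Abstract.}
Tran and Le showed that the forward Euler discretization of their fixed-time stable projection system comes close to the solution of an inverse quasi-variational inequality problem when the time step is small. We determine how far this result can be improved. We work in dimension at least two, with a bound on the initial residual, and under their standing assumption, which supplies a contraction factor $q<1$. For small steps $\lambda_n$ that are constant or decrease slowly to zero, the worst-case error after the transient is asymptotic to $C\delta_n$. Here $\delta_n$ is an explicit multiple of $\lambda_n^{1/(1-r)}$, $r$ is the smaller exponent of the system, and $C=C(q,r)$ is given in closed form. Post-processing cannot remove this error. The best estimate that can be formed from the iterates and the problem data at the iterates has worst-case error asymptotic to $D\delta_n$, with an explicit $D>0$, and a weighted mean attains this value. As $q\to1$, both constants grow like $(1-q)^{-1/2}$ and their ratio tends to one. We deduce the exact asymptotic number of iterations, of order $\eps^{-(1-r)}$, that the best constant step needs for accuracy $\eps$.\par}

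\medskip
\noindent{\bf [MSC Classification]} 47J20; 49J40; 65K15; 90C60; 93D40

\section{Introduction}

Throughout, $\R^d$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given $f:\R^d\to\R^d$ and $\Phi:\R^d\to2^{\R^d}$, the inverse quasi-variational inequality problem (IQVIP) asks for a point $u^*$ with
\begin{equation}\label{iqvip}
f(u^*)\in\Phi(u^*)\quad\mbox{and}\quad\langle u^*,y-f(u^*)\rangle\ge0\quad\forall y\in\Phi(u^*).
\end{equation}
A constant map $\Phi\equiv\Omega$ gives the inverse variational inequality problem. The further choice $\Omega=\{0\}$, $f=\nabla F$ gives the minimization of a convex function $F$.

When the values of $\Phi$ are nonempty, closed and convex, the solutions of \eqref{iqvip} are the zeros of the residual
\[
T(u)=f(u)-P_{\Phi(u)}(f(u)-\alpha u),\qquad\alpha>0,
\]
where $P$ denotes the metric projection. Dey and Reich \cite{Dey} proved exponential stability of the flow driven by $-T$. Trinh and Vuong \cite{TV} proved linear convergence of the associated projection algorithm. Tran and Le \cite{TL} rescaled the flow so that it reaches $u^*$ within a time independent of the initial point. Its forward Euler discretization is
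\begin{equation}\label{scheme}
u_{n+1}=u_n-\lambda_n\left(a_1\|T(u_n)\|^{r_1-1}+a_2\|T(u_n)\|^{r_2-1}\right)T(u_n),
\end{equation}
where $a_1,a_2>0$, $0<r_1<1<r_2$, and $u_{n+1}=u_n$ if $T(u_n)=0$.

Theorem 5.3 of \cite{TL}, which builds on Garg et al.\ \cite{Garg}, concerns constant steps and exponents with $r_1+r_2=2$. For each $u_0$ and $\eps>0$ it provides an unspecified $\lambda^*>0$ such that every step $\lambda\le\lambda^*$ gives an error below $\eps$ after $O(1/\lambda)$ iterations. The introduction of \cite{TL} also announces linear convergence, and its traffic experiment uses the steps $\lambda_n=4/n$. More recently, Tran \cite{Tran} obtained linear convergence for discretized second-order systems by clipping the steps adaptively. These results leave open what accuracy \eqref{scheme} itself can deliver.

Part of the answer is known in control theory. Scalar recursions with a fractional power oscillate around the origin \cite{Yu}. For homogeneous systems of negative degree, explicit Euler iterates approach a neighborhood of the equilibrium whose size scales as a power of the step \cite{Efimov}; here this suggests the order $\lambda^{1/(1-r_1)}$. Euler iterates of fixed-time systems also diverge from distant initial points \cite{Levant}. Scaling arguments do not say how the error depends on the problem, nor whether a filter can remove it. In the scalar linear model the oscillation is symmetric, and averaging removes it completely.

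In this paper we settle both questions, with exact constants, under the standing assumption of \cite{TL}. We assume $d\ge2$, a bounded initial residual, and small constant or slowly vanishing steps. We find the asymptotic worst-case error of the last iterate, and that of the best estimate computed from the whole observed trajectory. The second is a fixed positive fraction of the first, and the fraction tends to one as the assumption becomes tight. The reason is that the iterates can oscillate on a line that misses the solution, and the data on that line do not reveal on which side the solution lies. We are not aware of earlier exact constants for \eqref{scheme}, or of an earlier lower bound that allows arbitrary post-processing.

Several of our tools are borrowed. The one-step distance estimate follows the analysis of normalized subgradient methods; see Goffin \cite{Goffin}. Step-weighted means go back to Bruck \cite{Bruck}. Lower bounds from indistinguishable problems are in the tradition of Nemirovski and Yudin \cite{NY}, and we build such problems with the interpolation theorem of Taylor, Hendrickx and Glineur \cite{THG}. A related effect, a drift of normalized gradient descent transversal to its oscillation, was analyzed by Arora, Li and Panigrahi \cite{ALP}.

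The remaining sections are arranged in the following way.

Section \ref{prelim} fixes the class of problems, the steps and the error measures, and proves the basic estimates.

Section \ref{last} determines the worst-case error of the last iterate. It also rules out linear convergence for constant and harmonic steps, unless an iterate equals the solution.

Section \ref{post} determines the worst-case error of the best post-processing.

Section \ref{count} finds the best constant step and its iteration count, and transfers the results to gradient mappings.

Section \ref{examples} gives explicit extremal problems in the plane, and Section \ref{concl} contains closing comments.

\section{Preliminaries}\label{prelim}

\subsection{Some facts from convex analysis}

If $\Omega$ is nonempty, closed and convex, then $P_\Omega$, $\id-P_\Omega$ and $2P_\Omega-\id$ are nonexpansive. We also need the following interpolation theorem.

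\begin{theorem}\cite{THG}\label{interp}
Let $\Lambda>0$ and let $(v_i,p_i,G_i)$ be a finite family in $\R^d\times\R^d\times\R$. There is a convex function $G:\R^d\to\R$ with $\Lambda$-Lipschitz gradient, $G(v_i)=G_i$ and $\nabla G(v_i)=p_i$ if and only if
\begin{equation}\label{thg}
G_i-G_j-\langle p_j,v_i-v_j\rangle\ge\frac1{2\Lambda}\|p_i-p_j\|^2\quad\mbox{for all }i,j.
\end{equation}
\end{theorem}

Adding \eqref{thg} for $(i,j)$ and $(j,i)$ shows that, for every convex $G$ with $\Lambda$-Lipschitz gradient,
\begin{equation}\label{shift}
\nabla G-\tfrac\Lambda2\,\id\quad\mbox{is $\tfrac\Lambda2$-Lipschitz}.
\end{equation}

\subsection{The discretized dynamical system}

We fix $d\ge2$, $q\in(0,1)$ and the parameters $\alpha,a_1,a_2,r_1,r_2$, and we abbreviate $r=r_1$. The assumption below is assumption (A) of \cite{TL}, with its margin recorded by $q$.

\medskip
\noindent({\bf A}$_q$) The values of $\Phi$ are nonempty, closed and convex. For some $L,\beta>0$ and $\mu\ge0$, the map $f$ is $L$-Lipschitz and $\beta$-strongly monotone,
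\[
\|P_{\Phi(u)}(z)-P_{\Phi(v)}(z)\|\le\mu\|u-v\|\quad\forall u,v,z\in\R^d,
\]
and $\sqrt{L^2+\alpha^2-2\alpha\beta}+\mu\le q\alpha$.
\medskip

Put $S=T/\alpha$ and $N=\id-S$. The first part of the next lemma is the contraction argument behind the existence theorem of \cite{Dey}.

\begin{lemma}\label{contr}
Under {\rm({\bf A}$_q$)} the map $N$ is $q$-Lipschitz, so \eqref{iqvip} has a unique solution $u^*$. Conversely, every $q$-Lipschitz map $N$ arises from the problem
\begin{equation}\label{realize}
f(u)=\alpha u,\qquad\Phi(u)=\{\alpha N(u)\},
\end{equation}
which satisfies {\rm({\bf A}$_q$)} with $L=\beta=\alpha$ and $\mu=q\alpha$.
\end{lemma}

\begin{proof}
We have $-\alpha N(u)=(\id-P_{\Phi(u)})(f(u)-\alpha u)$. The map $f-\alpha\,\id$ is $\sqrt{L^2+\alpha^2-2\alpha\beta}$-Lipschitz and $\id-P_{\Phi(u)}$ is nonexpansive. Replacing $\Phi(u)$ by $\Phi(v)$ changes the value by at most $\mu\|u-v\|$. This proves the first claim. For \eqref{realize} one has $T(u)=\alpha(u-N(u))$, which gives the second.
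\end{proof}

The problems \eqref{realize} also satisfy the condition $\sqrt{L^2+\alpha^2-2\alpha\beta}+\mu<\beta$ of \cite[Theorem 4.2]{TL}. Adding that condition therefore changes none of our results.

We use the notation
\begin{gather*}
x_n=\|u_n-u^*\|,\qquad\rho_n=\|S(u_n)\|,\qquad b_i=a_i\alpha^{r_i},\\
\varphi(\rho)=b_1\rho^{r}+b_2\rho^{r_2},\qquad\delta_n=(b_1\lambda_n)^{1/(1-r)}.
\end{gather*}
For $\rho_n>0$ the scheme \eqref{scheme} reads $u_{n+1}=u_n-h_nS(u_n)$, where
\begin{equation}\label{h}
h_n=\frac{\lambda_n\varphi(\rho_n)}{\rho_n}
=\left(\frac{\delta_n}{\rho_n}\right)^{1-r}\left(1+\frac{b_2}{b_1}\rho_n^{r_2-r}\right).
\end{equation}

\begin{lemma}\label{step}
If $N$ is $q$-Lipschitz and $u_n\ne u^*$, then
\begin{gather}
(1-q)x_n\le\rho_n\le(1+q)x_n,\label{eb}\\
x_{n+1}^2\le\left(1-(1-q^2)h_n\right)x_n^2+h_n(h_n-1)\rho_n^2,\label{dist}\\
\rho_{n+1}\le(|1-h_n|+qh_n)\rho_n.\label{res}
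\end{gather}
\end{lemma}

\begin{proof}
The vector $u_n-u^*-S(u_n)=N(u_n)-N(u^*)$ has norm at most $qx_n$. This gives \eqref{eb} and, after squaring,
\[
2\langle u_n-u^*,S(u_n)\rangle\ge(1-q^2)x_n^2+\rho_n^2.
\]
Expanding $\|u_n-u^*-h_nS(u_n)\|^2$ now gives \eqref{dist}. Finally, \eqref{res} follows from $S(u_{n+1})=(1-h_n)S(u_n)-(N(u_{n+1})-N(u_n))$.
\end{proof}

\subsection{Step sizes and worst-case errors}

Fix $R>0$. An \emph{instance} is a problem satisfying ({\bf A}$_q$) together with an initial point for which $\rho_0\le R$. The steps are chosen in advance and are the same for all instances.

\begin{definition}
A \emph{post-processing rule} at time $n$ is any map that assigns a point $\widehat u_n\in\R^d$ to the list $\big(u_k,f(u_k),\Phi(u_k)\big)_{0\le k\le n}$. It may depend on the steps and on all fixed parameters. We set
\[
E_n=\sup_{\rm instances}\|u_n-u^*\|,\qquad
E_n^*=\inf_{\rm rules}\ \sup_{\rm instances}\|\widehat u_n-u^*\|.
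\]
\end{definition}

Clearly $E_n^*\le E_n$. Put
\[
\bar\lambda=\frac R{2\varphi(R)},\qquad\Theta=\frac1{1-q}\int_0^R\frac{d\rho}{\varphi(\rho)}.
\]
The number $\Theta$ is the settling time of the continuous system for $N(u)=qu$ and $\rho_0=R$. It stays bounded as $R\to\infty$. We consider two kinds of steps.

\medskip
\noindent({\bf S1}) \emph{Constant steps:} $\lambda_n=\lambda\in(0,\bar\lambda]$, and we write $\delta_n=\delta$. Limits are taken as $\lambda\to0$ and $n-\Theta/\lambda\to\infty$ jointly, with no relation between the two rates.

\smallskip
\noindent({\bf S2}) \emph{Slowly vanishing steps:} $(\lambda_n)$ is a fixed nonincreasing sequence in $(0,\bar\lambda]$ with $\lambda_n\to0$, $\lambda_{n+1}/\lambda_n\to1$ and $\sum\lambda_n=\infty$. Limits are taken as $n\to\infty$.
\medskip

For example, $\lambda_n=c(n+n_0)^{-p}$ satisfies ({\bf S2}) if $c>0$, $0<p\le1$ and $n_0$ is large.

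Our results involve the function
\[
w(s)=\left(\frac{(1+s)^r}2\right)^{1/(1-r)},\qquad|s|\le q,
\]
and the constants
\begin{gather*}
C_1=\max_{|s|\le q}w(s)\sqrt{\frac{1-s^2}{1-q^2}},\qquad
C_2=(1+q)^{r/(1-r)}\max_{t\ge2}\frac{t-1}{t^{1/(1-r)}},\\
C=\max\{C_1,C_2\},\qquad
D=\max_{|s|\le q}w(s)\sqrt{\frac{q^2-s^2}{1-q^2}}.
\end{gather*}

\begin{remark}\label{const}
Logarithmic differentiation locates the three maxima. They are attained at $s=\min\{q,r\}$ for $C_1$, at $t=\max\{2,1/r\}$ for $C_2$, and at the positive root of $s^2+(1-r)s=rq^2$ for $D$. One always has $C_2\le1$. If $r\ge1/2$, then $C_2=w(q)\le C_1$, so $C=C_1$. As $q\to1$, both $C\sqrt{1-q^2}$ and $D\sqrt{1-q^2}$ tend to $w(r)\sqrt{1-r^2}$.
\end{remark}

We first bound the residual up to a constant factor.

\begin{lemma}\label{coarse}
Let $K=\big(\varphi(R)/(b_1R^r)\big)^{1/(1-r)}$. Every instance satisfies $\rho_n\le3K\delta_n$ for all $n\ge\Theta/\lambda$ under {\rm({\bf S1})}. Under {\rm({\bf S2})} the same holds for all $n$ beyond an index that does not depend on the instance.
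\end{lemma}

\begin{proof}
Once $\rho_n=0$, the sequence is stationary. For $\rho_n>0$, \eqref{res} gives
\begin{equation}\label{two}
\rho_{n+1}\le\begin{cases}\rho_n-(1-q)\lambda_n\varphi(\rho_n)&\mbox{if }h_n\le1,\\
2\lambda_n\varphi(\rho_n)&\mbox{if }h_n>1.\end{cases}
\end{equation}
Since $\lambda_n\le\bar\lambda$, induction gives $\rho_n\le R$ for all $n$. By \eqref{h},
\begin{equation}\label{hb}
(\delta_n/\rho_n)^{1-r}\le h_n\le(K\delta_n/\rho_n)^{1-r}.
\end{equation}

Let $\eta=\min\{1/3,(1-q)(3K)^{r-1}\}$. Choose $n_0$ such that $\delta_{n+1}\ge(1-\eta)\delta_n$ for $n\ge n_0$, with $n_0=0$ under ({\bf S1}). For $n\ge n_0$, the inequality $\rho_n\le3K\delta_n$ passes from $n$ to $n+1$. Indeed, if $\rho_n\le K\delta_n$, then $\lambda_n\varphi(\rho_n)\le K\delta_n$ by \eqref{hb}, so $\rho_{n+1}\le2K\delta_n\le3K\delta_{n+1}$. If $K\delta_n<\rho_n\le3K\delta_n$, then $(3K)^{r-1}\le h_n<1$, so $\rho_{n+1}\le(1-\eta)\rho_n\le3K\delta_{n+1}$.

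Whenever $\rho_k>K\delta_k$, the first case of \eqref{two} applies. As $\varphi$ is increasing,
\[
\int_{\rho_{k+1}}^{\rho_k}\frac{d\rho}{\varphi(\rho)}\ge(1-q)\lambda_k.
\]
If this happens for all $k\in[n_0,n]$, then $\sum_{k=n_0}^n\lambda_k\le\Theta$. Hence $\rho_n\le3K\delta_n$ as soon as this sum exceeds $\Theta$.
\end{proof}

\section{Last-iterate accuracy analysis}\label{last}

In this section we show that $C$ is the exact constant for the last iterate. The upper bound comes from the following description of the steps that fail to reduce the error.

\begin{lemma}\label{onestep}
Let $0<x\le\ell$, $h>0$ and $(1-q)x\le\rho\le(1+q)x$. If
\begin{equation}\label{os}
\ell^2\le\left(1-(1-q^2)h\right)x^2+h(h-1)\rho^2,
\end{equation}
then $\ell\le C\rho\,h^{1/(1-r)}$.
\end{lemma}

\begin{proof}
By homogeneity we may take $\rho=1$, so that $x\ge1/(1+q)$. From $x\le\ell$ and \eqref{os} we get $(1-q^2)x^2\le h-1$. Hence $h\ge2/(1+q)$.

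Suppose first that $(1-q^2)h\le1$. Then we may replace $x$ by $\ell$ in \eqref{os}, which gives $\ell^2\le(h-1)/(1-q^2)$. Since $2/(1+q)\le h\le2/(1-q)$, we can write $h=2/(1+s)$ with $|s|\le q$. Therefore
\[
\ell\,h^{-1/(1-r)}\le\sqrt{\frac{1-s}{(1+s)(1-q^2)}}\left(\frac{1+s}2\right)^{1/(1-r)}
=w(s)\sqrt{\frac{1-s^2}{1-q^2}}\le C_1.
\]

Suppose now that $(1-q^2)h>1$. The right-hand side of \eqref{os} then decreases in $x$, and at $x=1/(1+q)$ it equals $(h-1/(1+q))^2$. With $t=(1+q)h\ge2$ we obtain $\ell\le(t-1)/(1+q)$, and so $\ell\,h^{-1/(1-r)}\le C_2$.
\end{proof}

The lower bounds start from linear problems. Let $e_1,e_2$ be the first two coordinate vectors. For $|s|\le q$, let $\mathcal L_s$ be the problem \eqref{realize} with $N(u)=-su$. Its solution is $0$, and $S(u)=(1+s)u$. An \emph{axial orbit} of $\mathcal L_s$ is a sequence \eqref{scheme} with $u_0\in\R e_1$ and $\rho_0\le R$. It stays in $\R e_1$ and satisfies
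\begin{equation}\label{g}
\rho_{n+1}=g_n(\rho_n),\qquad g_n(\rho)=|(1+s)\lambda_n\varphi(\rho)-\rho|.
\end{equation}
We write
\[
\xi_n=\min_{k\le n}\|u_k\|,\qquad c_s=\left(\frac{1+s}2\right)^{1/(1-r)}=(1+s)w(s).
\]

\begin{lemma}\label{linear}
Let $|s|\le q$.
\begin{enumerate}
\item\label{l1} Under {\rm({\bf S1})} or {\rm({\bf S2})}, for every $n$ and every $\rho\in[0,c_s\delta_n]$, some axial orbit of $\mathcal L_s$ has $\rho_n=\rho$.
\item\label{l2} Under {\rm({\bf S1})}, some axial orbit satisfies $u_{n+1}=-u_n$ and $\|u_n\|\ge w(s)\delta$ for all $n$.
\item\label{l3} Under {\rm({\bf S2})}, some axial orbit satisfies $\|u_n\|/\delta_n\to w(s)$ and $\xi_n/\delta_n\to w(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\eqref{l1} We have $\delta_0^{1-r}R^r\le\lambda_0\varphi(R)\le R/2$. So $c_s\delta_0\le R$, which is the case $n=0$. On $[0,c_s\delta_n]$ one has $(1+s)\lambda_n\varphi(\rho)\ge2\rho$, and hence $g_n(\rho)\ge\rho$. Since $g_n$ is continuous and $g_n(0)=0$, the image of $[0,c_s\delta_n]$ contains $[0,c_s\delta_n]\supseteq[0,c_s\delta_{n+1}]$. The claim follows by induction.

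\eqref{l2} The function $\lambda\varphi(\rho)/\rho$ tends to $\infty$ as $\rho\to0$ and is at most $1/2$ at $R$. It therefore equals $2/(1+s)$ at some $\rho\in(0,R)$, and \eqref{h} gives $\rho\ge c_s\delta$. Take $u_0=\rho e_1/(1+s)$.

\eqref{l3} The numbers $v_n=\rho_n/\delta_n$ obey
\[
v_{n+1}=\frac{\delta_n}{\delta_{n+1}}\left|(1+s)\Big(v_n^r+\frac{b_2}{b_1}\delta_n^{r_2-r}v_n^{r_2}\Big)-v_n\right|.
\]
Near $c_s$ these maps converge uniformly to $v\mapsto(1+s)v^r-v$. The limit map fixes $c_s$ and has derivative $2r-1\in(-1,1)$ there. Hence there are $\eta\in(0,c_s)$, $\theta\in(0,1)$ and $\eps_n\to0$ such that
\[
|v_n-c_s|\le\eta\quad\Longrightarrow\quad|v_{n+1}-c_s|\le\theta|v_n-c_s|+\eps_n.
\]
Choose $n_0$ with $\eps_n\le(1-\theta)\eta$ for $n\ge n_0$. Part \eqref{l1} provides an orbit with $v_{n_0}=c_s$. Along it $v_n\to c_s$, that is, $\|u_n\|/\delta_n\to w(s)$. No iterate is zero, because zero is stationary. Since $\delta_n$ is nonincreasing and tends to zero, $\xi_n/\delta_n\to w(s)$ as well.
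\end{proof}

The next lemma is the main construction. It moves the solution off the axis, to either side, without changing anything that the scheme has observed.

\begin{lemma}\label{hidden}
Let the steps be arbitrary positive numbers and let $|s|\le q$. Every axial orbit of $\mathcal L_s$ gives
\[
E_n\ge\xi_n\sqrt{\frac{1-s^2}{1-q^2}},\qquad E_n^*\ge\xi_n\sqrt{\frac{q^2-s^2}{1-q^2}}.
\]
Both bounds are witnessed by problems \eqref{realize} in which $N$ is a gradient.
\end{lemma}

\begin{proof}
Assume $\xi_n>0$. Put $y=\xi_n\sqrt{(q^2-s^2)/(1-q^2)}$ and let $z$ be one of the points $\pm ye_2$. We apply Theorem \ref{interp}, with $\Lambda=2q$, to the triples
\[
\Big(u_k,\ (q-s)u_k,\ \frac{q-s}2\|u_k\|^2\Big),\quad k\le n,
\qquad\mbox{and}\qquad
\Big(z,\ (1+q)z,\ \frac{1+q}2y^2\Big).
\]
For two iterates, \eqref{thg} holds because $0\le q-s\le2q$. For $u_k$ and $z$, in either order, the orthogonality of these vectors turns \eqref{thg} into
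\[
\frac{q-s}2\|u_k\|^2+\frac{1+q}2y^2\ge\frac{(q-s)^2\|u_k\|^2+(1+q)^2y^2}{4q}.
\]
This is equivalent to $(q^2-s^2)\|u_k\|^2\ge(1-q^2)y^2$, which is true since $\|u_k\|\ge\xi_n$.

Let $G$ be the resulting function and put $N_z=\nabla G-q\,\id$. This map is a gradient, it is $q$-Lipschitz by \eqref{shift}, and
\[
N_z(u_k)=-su_k\quad(k\le n),\qquad N_z(z)=z.
\]
The problem \eqref{realize} defined by $N_z$ thus has the solution $z$. Started at $u_0$, it produces the same list $(u_k,f(u_k),\Phi(u_k))_{k\le n}$ as $\mathcal L_s$. The first bound follows from
\[
\|u_n-z\|^2\ge\xi_n^2+y^2=\xi_n^2\,\frac{1-s^2}{1-q^2}.
\]
Any rule returns the same point for $z=ye_2$ and for $z=-ye_2$. That point is at distance at least $y$ from one of them, which is the second bound.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thmC}
Under {\rm({\bf S1})} and under {\rm({\bf S2})},
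\[
E_n/\delta_n\longrightarrow C.
\]
Under {\rm({\bf S1})}, moreover, $E_n\ge C\delta$ for every $\lambda\le\bar\lambda$ and every $n\ge1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $\ell$ be the upper limit of $E_n/\delta_n$. It is finite by Lemma \ref{coarse} and \eqref{eb}. Both limiting processes are unchanged when $n$ is shifted by one, and $\delta_{n+1}/\delta_n\to1$. We can therefore choose a sequence of indices and instances, and of steps in the case ({\bf S1}), along which
\[
x_{n+1}/\delta_n\to\ell,\qquad x_n/\delta_n\to x\le\ell,\qquad\rho_n/\delta_n\to\rho.
\]
By \eqref{eb}, $(1-q)x\le\rho\le(1+q)x$.

If $\rho=0$, then $x=0$. In that case \eqref{hb} gives
\[
\|u_{n+1}-u_n\|/\delta_n\le K^{1-r}(\rho_n/\delta_n)^r\to0,
\]
so $\ell=0$. If $\rho>0$, then $h_n\to h:=\rho^{r-1}$ by \eqref{h}, because $\rho_n\to0$. Dividing \eqref{dist} by $\delta_n^2$ and passing to the limit gives \eqref{os}. Lemma \ref{onestep} yields $\ell\le C\rho h^{1/(1-r)}=C$.

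\emph{Lower bound.} Take $s=\min\{q,r\}$ and apply Lemma \ref{hidden} to the orbits in Parts \eqref{l2} and \eqref{l3} of Lemma \ref{linear}. This gives $E_n\ge C_1\delta$ under ({\bf S1}) and $\liminf E_n/\delta_n\ge C_1$ under ({\bf S2}).

Next let $t=\max\{2,1/r\}$. By Part \eqref{l1} of Lemma \ref{linear}, some axial orbit of $\mathcal L_q$ has $\rho_n=((1+q)/t)^{1/(1-r)}\delta_n$. Then $(1+q)h_n\ge t$ by \eqref{h}, and \eqref{g} gives
\[
x_{n+1}=\frac{\rho_{n+1}}{1+q}\ge\frac{(t-1)\rho_n}{1+q}=C_2\delta_n\ge C_2\delta_{n+1}.
\]
Thus $E_n\ge C_2\delta_n$ for all $n\ge1$ in both cases.
\end{proof}

\begin{remark}
The restriction $d\ge2$ matters. For $d=1$ one has $x_{n+1}=|x_n-h_n\rho_n|$. In the proof of the upper bound, $0<x\le\ell=|x-h\rho|$ then forces $h\ge2/(1+q)$ and $\ell\le\rho(h-1/(1+q))$. The limit of $E_n/\delta_n$ is therefore $C_2\le1$. The factor $(1-q)^{-1/2}$ cannot be seen in scalar models.
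\end{remark}

The order $\delta_n$ occurs for every problem, and not only for the worst one.

\begin{proposition}\label{every}
Assume {\rm({\bf A}$_q$)}. Let $(\lambda_n)$ be any bounded positive sequence, and let $(u_n)$ satisfy \eqref{scheme} with $u_n\ne u^*$ for all $n$. Then
\[
\limsup_{n\to\infty}x_n/\delta_n\ge w(-q).
\]
If, in addition, $\lambda_n=c/(n+1)$ for some $c>0$ and $(u_n)$ is bounded, then
\[
w(-q)\,(b_1c)^{1/(1-r)}\le\limsup_{n\to\infty}n^{1/(1-r)}\|u_n-u^*\|\le C\,(b_1c)^{1/(1-r)}.
\]
\end{proposition}

\begin{proof}
Suppose that $x_n\le\kappa\delta_n$ for all large $n$, with $0<\kappa<w(-q)$. Then $\kappa^{r-1}(1-q)^r=2+\eta$ for some $\eta>0$. By \eqref{h} and \eqref{eb},
\[
\|u_{n+1}-u_n\|\ge\delta_n^{1-r}\big((1-q)x_n\big)^r\ge(2+\eta)x_n.
\]
So $x_{n+1}\ge(1+\eta)x_n$ for large $n$, and $x_n\to\infty$. This contradicts the boundedness of $\delta_n$.

For the upper bound, take $R=\sup_n\rho_n$, discard the finitely many steps that exceed the corresponding $\bar\lambda$, and apply Theorem \ref{thmC}.
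\end{proof}

In particular, with a constant step the scheme converges to $u^*$ only if it lands exactly on $u^*$. With harmonic steps it cannot converge linearly, apart from the same exception. The linear convergence announced in \cite{TL} therefore does not hold for these steps.

\section{Post-processing accuracy analysis}\label{post}

This section asks how much of the error can be removed afterwards by averaging, extrapolation or any other computation. A simple weighted mean turns out to be asymptotically optimal.

Under ({\bf S1}), let $m=n-\lceil\Theta/\lambda\rceil$. Under ({\bf S2}), let $m=m(n)\to\infty$ so slowly that $n-m\to\infty$ and $\lambda_{n-m}/\lambda_n\to1$. Such a choice exists because $\lambda_{n+1}/\lambda_n\to1$, and for harmonic steps $m=\lfloor\sqrt n\rfloor$ will do. For $m\ge1$ define
\begin{equation}\label{mean}
\bar u_n=\sum_{k=n-m}^{n-1}\pi_ku_k,\qquad\pi_k=\frac{h_k}H,\qquad H=\sum_{k=n-m}^{n-1}h_k.
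\end{equation}
If some $\rho_k$ in this range is zero, set $\bar u_n=u_n$, which then equals $u^*$. The weights are computed from observed residuals, so \eqref{mean} is a post-processing rule.

\begin{theorem}\label{thmD}
Under {\rm({\bf S1})} and under {\rm({\bf S2})},
\[
\frac{E_n^*}{\delta_n}\longrightarrow D\qquad\mbox{and}\qquad
\sup_{\rm instances}\frac{\|\bar u_n-u^*\|}{\delta_n}\longrightarrow D.
\]
Under {\rm({\bf S1})}, moreover, $E_n^*\ge D\delta$ for every $\lambda\le\bar\lambda$ and every $n$.
\end{theorem}

\begin{proof}
Let $s$ be the maximizer in the definition of $D$. Lemma \ref{hidden} and Parts \eqref{l2} and \eqref{l3} of Lemma \ref{linear} give all the lower bounds. It remains to bound the error of \eqref{mean} when no residual in the averaging range vanishes.

By Lemma \ref{coarse}, \eqref{eb} and \eqref{h}, the following hold uniformly over the instances. For $n-m\le k\le n$, both $x_k$ and $\rho_k$ are $O(\delta_n)$. For $n-m\le k<n$,
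\begin{equation}\label{window}
(3K)^{r-1}\le h_k\le(1+o(1))(\delta_n/\rho_k)^{1-r}.
\end{equation}
In particular $H\to\infty$. Introduce
\[
X=\sum\pi_kh_k\rho_k^2,\quad Y=\sum\pi_k\rho_k^2,\quad
V=\sum\pi_k\|u_k-\bar u_n\|^2,\quad Z=\|\bar u_n-u^*\|^2.
\]
We derive three relations between these quantities.

First, $\sum\pi_kx_k^2=Z+V$. Summing \eqref{dist} and dividing by $H$ gives
\begin{equation}\label{r1}
(1-q^2)(Z+V)\le X-Y+x_{n-m}^2/H.
\end{equation}
Second, sum the identities
\[
\|u_{k+1}-\bar u_n\|^2-\|u_k-\bar u_n\|^2=h_k^2\rho_k^2-2h_k\langle u_k-\bar u_n,S(u_k)\rangle
\]
and use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{r2}
X\le2\sqrt{VY}+\|u_n-\bar u_n\|^2/H.
\end{equation}
Third, \eqref{window} and the concavity of $t\mapsto t^{(1+r)/2}$ give
\begin{equation}\label{r3}
X\le(1+o(1))\,\delta_n^{1-r}\,Y^{(1+r)/2}.
\end{equation}

All four quantities are $O(\delta_n^2)$, and the last terms in \eqref{r1} and \eqref{r2} are $o(\delta_n^2)$. Take any limit point of $(X,Y,V,Z)/\delta_n^2$ along any sequence of instances, and denote it again by $(X,Y,V,Z)$. Then
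\begin{equation}\label{lim}
(1-q^2)(Z+V)\le X-Y,\qquad X^2\le4VY,\qquad X\le Y^{(1+r)/2}.
\end{equation}
We must show that $Z\le D^2$. If $Y=0$, then $X=0$ and $Z=0$. Otherwise $X\ge Y>0$, and there are $s\in(-1,1]$ and $\xi>0$ with
\[
X=2(1+s)\xi^2,\qquad Y=(1+s)^2\xi^2.
\]
The second inequality in \eqref{lim} says that $V\ge\xi^2$. The first then gives
\[
(1-q^2)Z\le(1-s^2)\xi^2-(1-q^2)\xi^2=(q^2-s^2)\xi^2,
\]
so $|s|\le q$. The third says that $\xi\le w(s)$. Hence $Z\le D^2$.
\end{proof}

\begin{remark}
Under ({\bf S1}) the orbit used for the lower bound has only two points. The two problems of Lemma \ref{hidden} can then be chosen independently of $n$, so even the complete infinite trajectory does not distinguish them. By Remark \ref{const}, $D/C\to1$ as $q\to1$. The relative gain from post-processing thus vanishes at the boundary of the standing assumption.
\end{remark}

\begin{remark}
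The singletons in \eqref{realize} can be replaced by moving boxes. For $c\in\R^d$ put $\widetilde N(u)=c+N(u-c)$, $f=\alpha\,\id$ and $\Phi(u)=\alpha\widetilde N(u)+[0,1]^d$. The identity $P_{p+\Omega}(z)=z-(\id-P_\Omega)(z-p)$ shows that ({\bf A}$_q$) holds. Also $T(u)=\alpha(u-\widetilde N(u))$ wherever $\widetilde N(u)\ge0$. If the coordinates of $c$ are large, this includes the translates of $u_0,\dots,u_n$ and of the solution. Hence all our lower bounds persist.
\end{remark}

\section{The optimal consistent discretization}\label{count}

We now optimize the constant step. This yields the sharp form of the pair $(\lambda^*,n^*)$ in \cite[Theorem 5.3]{TL}, uniformly over our instances. Let $n(\eps)$ be the least $n\ge1$ such that $E_n\le\eps$ for some constant step $\lambda>0$. Define $n_{\rm post}(\eps)$ in the same way with $E_n^*$. Steps above $\bar\lambda$ are allowed here. We first show that neither large steps nor early stopping can help.

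\begin{lemma}\label{noshort}
For constant steps the following hold.
\begin{enumerate}
\item\label{n1} There is $\kappa>0$ such that $E_n^*\ge\kappa$ for all $\lambda>\bar\lambda$ and all $n$.
\item\label{n2} For each $\tau\in(0,\Theta)$ there is $\kappa_\tau>0$ such that $E_n^*\ge\kappa_\tau$ for all sufficiently small $\lambda$ and all $n\le\tau/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
\eqref{n1} By Lemma \ref{hidden} with $s=0$, it suffices to find an orbit of $g(\rho)=|\lambda\varphi(\rho)-\rho|$ that starts in $(0,R]$ and stays above a positive number independent of $\lambda$. If $\lambda\varphi(\rho)\ge2\rho$ for all $\rho>0$, the orbit of $R$ is nondecreasing and we are done.

Otherwise $\lambda<\lambda':=2\max_{\rho>0}\rho/\varphi(\rho)<\infty$, and the equation $\lambda\varphi(\rho)=2\rho$ has a least positive root $\hat\rho$. This root is a fixed point of $g$, and $\hat\rho\ge(b_1\bar\lambda/2)^{1/(1-r)}$. Also $g(\rho)=\lambda\varphi(\rho)-\rho>\rho$ on $(0,\hat\rho)$. If $\hat\rho\le R$, start at $\hat\rho$. If $\hat\rho>R$ and $g\le\hat\rho$ on $[0,\hat\rho]$, the orbit of $R$ is again nondecreasing.

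In the remaining case $\hat\rho$ has a preimage in $(0,\hat\rho)$. Every point of that interval has a smaller positive preimage. Successive preimages of $\hat\rho$ therefore decrease to $0$, the only smaller fixed point. Let $\rho_0$ be the first of them in $(0,R]$. Its orbit is nondecreasing. Since $\lambda'\varphi(\rho_0)>g(\rho_0)>R$, we have $\rho_0>\varphi^{-1}(R/\lambda')$.

\eqref{n2} Choose $s\in(-q,q)$ with $(1+s)\tau<(1-q)\Theta$. The solution of $\dot\rho=-(1+s)\varphi(\rho)$, $\rho(0)=R$, is positive on $[0,\tau]$. As $\varphi$ is smooth on $(0,\infty)$, Euler's method for this equation converges uniformly on $[0,\tau]$. Its iterates thus stay above a fixed positive number when $\lambda$ is small. By \eqref{g} they are the residuals of an axial orbit of $\mathcal L_s$, and Lemma \ref{hidden} applies.
\end{proof}

\begin{theorem}\label{thmN}
As $\eps\to0$,
\[
n(\eps)\sim b_1\Theta\left(\frac C\eps\right)^{1-r},\qquad
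n_{\rm post}(\eps)\sim b_1\Theta\left(\frac D\eps\right)^{1-r}.
\]
These counts are achieved by steps asymptotic to $(\eps/C)^{1-r}/b_1$ and $(\eps/D)^{1-r}/b_1$, respectively. For small $\eps$, no step larger than the respective value guarantees accuracy $\eps$ at any time $n\ge1$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and choose $\lambda$ so that $\delta=\eps/(C+\eta)$. By Theorem \ref{thmC}, for small $\eps$ we have $E_n\le\eps$ for all $n\ge(1+\eta)\Theta/\lambda$. Since $1/\lambda=b_1\delta^{r-1}$ and $\eta$ is arbitrary, this gives the upper bound for $n(\eps)$ and the stated step.

Conversely, fix $\tau\in(0,\Theta)$ and suppose that $E_n\le\eps$, with $n\ge1$ and $\eps$ small. Part \eqref{n1} of Lemma \ref{noshort} gives $\lambda\le\bar\lambda$. Theorem \ref{thmC} then gives $C\delta\le\eps$, that is, $\lambda\le(\eps/C)^{1-r}/b_1$. In particular $\lambda$ is small, and Part \eqref{n2} gives
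\[
n>\tau/\lambda\ge b_1\tau(C/\eps)^{1-r}.
\]
Letting $\tau\to\Theta$ finishes the proof for $n(\eps)$. For $n_{\rm post}(\eps)$, repeat the argument with Theorem \ref{thmD}.
\end{proof}

For comparison, the plain iteration $u_{n+1}=u_n-T(u_n)/\alpha$ has the same cost per step. By Lemma \ref{contr} and \eqref{eb}, its error is at most $q^nR/(1-q)$ on every instance. It therefore needs only $O(\log(1/\eps))$ steps.

The same limits apply when the constraint set is fixed and $f$ is a gradient.

\begin{corollary}\label{grad}
Let $0<\beta<L$, $\alpha=(L+\beta)/2$ and $q=(L-\beta)/(L+\beta)$. Replace {\rm({\bf A}$_q$)} by the following assumption: $\Phi\equiv\Omega$ is a nonempty closed convex set, and $f$ is the $L$-Lipschitz gradient of a $\beta$-strongly convex function. Then Theorems \ref{thmC}, \ref{thmD} and \ref{thmN} remain true. They also remain true if only $\Omega=\{0\}$ is allowed.
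\end{corollary}

\begin{proof}
Apply \eqref{shift} with $\nabla G=f-\beta\,\id$ and $\Lambda=L-\beta$. It shows that $f-\alpha\,\id$ is $q\alpha$-Lipschitz, so $N$ is $q$-Lipschitz. The upper bounds used nothing else.

The lower bounds used only $q$-Lipschitz gradient maps $N$. Each of them is realized by $\Omega=\{0\}$ and $f=\alpha(\id-N)$, which is a $\beta$-strongly monotone and $L$-Lipschitz gradient. The data at $u_k$ are again determined by $u_k$ and $N(u_k)$, so Lemma \ref{hidden} is unchanged.
\end{proof}

For $\Omega=\{0\}$, the scheme \eqref{scheme} is the Euler discretization of the fixed-time gradient flow of Garg and Panagou \cite{GP}. Corollary \ref{grad} gives its exact asymptotic worst-case accuracy on smooth strongly convex functions. In this setting $(1-q^2)^{-1/2}=(L+\beta)/(2\sqrt{L\beta})$.

\section{Illustrative examples}\label{examples}

We give two explicit problems of the form \eqref{realize} in $\R^2$, both with solution $u^*=0$. We then evaluate the constants.

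\begin{example}\label{cone}
{\bf An oscillation that misses the solution.}
Let $|s|<q$ and define
\[
\Gamma=\{(p_1,p_2):|p_1|\le\gamma p_2\},\qquad
\gamma=\sqrt{\frac{(q-s)(1-q)}{(q+s)(1+q)}},\qquad N=q(2P_\Gamma-\id).
\]
The map $N$ is $q$-Lipschitz and piecewise linear. For $\xi>0$ and $y=\xi\sqrt{(q^2-s^2)/(1-q^2)}$ we have
\[
(\xi,y)=\frac1{2q}\big((q-s)\xi,\,(1+q)y\big)+\frac1{2q}\big((q+s)\xi,\,-(1-q)y\big).
\]
The first vector lies on the boundary ray $p_1=\gamma p_2$ of $\Gamma$. The second is a positive multiple of the outer normal $(1,-\gamma)$. Hence the first vector is $P_\Gamma(\xi,y)$, and by symmetry
\[
S(\pm\xi,y)=\big(\pm(1+s)\xi,\,0\big).
\]
Given $\lambda\le\bar\lambda$, let $\xi\ge w(s)\delta$ be the amplitude in Part \eqref{l2} of Lemma \ref{linear}. The scheme then alternates forever between $(\xi,y)$ and $(-\xi,y)$. For the maximizing $s$ in the definition of $D$, every affine combination of the iterates is at distance at least $D\delta$ from the solution. The same problem works for all $\lambda\le\bar\lambda$.
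\end{example}

\begin{example}\label{rot}
{\bf A single extremal trajectory.}
Assume ({\bf S2}) and $q>r$, and identify $\R^2$ with $\mathbb C$. On the circle $|1-z|=q$, the continuous function $|z|^2/\operatorname{Re}z$ takes the values $1-q$ and $1+q$ at the two real points. It therefore equals $1+r$ at some nonreal $z$, and there
\[
|z|^2=(1-q^2)\frac{1+r}{1-r}.
\]
Let $N(u)=(1-z)u$ and $0<\rho_0\le R$. Then $x_{n+1}=|1-h_nz|\,x_n$ never vanishes, and it tends to zero by Theorem \ref{thmC}. So $|1-h_nz|<1$, that is, $h_n<2/(1+r)$, for infinitely many $n$. For these $n$, \eqref{h} gives
\[
x_n=\frac{\rho_n}{|z|}>\frac{c_r\delta_n}{|z|}=C_1\delta_n.
\]
If $q\le r$, Part \eqref{l3} of Lemma \ref{linear} with $s=q$ gives an orbit with $x_n/\delta_n\to C_1$. Consequently, whenever $C=C_1$, and in particular for $r\ge1/2$, one trajectory of one linear problem has $\limsup x_n/\delta_n=C$.
\end{example}

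\begin{example}
{\bf Size of the constants.}
The traffic experiment of \cite{TL} uses $r=0.65$ and harmonic steps, for which $\delta_n$ has order $n^{-20/7}$. For this $r$ and $q=0.99$, Remark \ref{const} gives
\[
C\approx1.884,\qquad D\approx1.852,\qquad C_2\approx0.495.
\]
The worst case in the plane is almost four times the scalar one, and the best post-processing reduces it by less than two percent.

The first experiment of \cite{TL} uses $r=0.95$, $a_1=20$, $\alpha=2$ and $\lambda=0.00146$. These values give $\delta\approx10^{-25}$, far below the errors reported there. With a small step and $r$ close to one, the limit can thus be numerically invisible.
\end{example}

\section{Conclusion}\label{concl}

We have determined the accuracy of the Euler scheme of \cite{TL} under its standing assumption, in dimension at least two, for bounded initial residuals and small constant or slowly vanishing steps. Asymptotically, the worst-case error is $C\delta_n$ for the last iterate and $D\delta_n$ after optimal post-processing. The best constant step needs an explicit multiple of $\eps^{-(1-r)}$ iterations. Steps chosen by feedback from the residual, such as the clipped steps of \cite{Tran}, are outside the scope of these bounds.

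Two questions are not settled here. Our constants are exact in terms of $q$, and smaller ones may hold when $L$, $\beta$ and $\mu$ are prescribed separately in ({\bf A}$_q$). Also, the worst instance in $E_n$ may depend on $n$. When $C_2>C_1$, which requires $r<1/2$, we have not determined the largest upper limit of $x_n/\delta_n$ along a single trajectory.

\end{document}
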